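# Hiding a Change Time Among False Alarms: The Privacy-Regret Trade-off in Feedback Rejection of a Known Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step disturbance of known size and direction enters a stable linear system at a time that is uniform over $N$ samples. The controller learns of it only through sensors with white Gaussian noise. An eavesdropper reads all of these sensors, but not the actuator signals. Suppose that the step shifts the sensors at steady state and that the control objective removes this shift. Among all causal randomized controllers whose total quadratic cost exceeds the optimum by at most $\Delta\in[1,N]$, the largest conditional entropy of the change time is shown to be $\log\Delta+O(1)$, uniformly in $N$. The same budget forces the mean square error of every estimator to be within a factor $1-O(\Delta^{-c})$ of blind guessing, for some $c>0$. Under deterministic feedback, a bounded error is attainable. The exact per-step price of privacy is found for objectives that do not remove the shift. The main trade-off is extended to process noise and unstable plants, provided that the LQG compensator is stable.

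## I. Introduction

Buildings, power grids and factories are regulated through sensor networks, and the readings reveal what people do. When a resident comes home, the heat and CO$_2$ load of the apartment makes a step. Anyone who listens to the sensors can try to find out when this happened.

The usual defense is to add noise, calibrated by differential privacy [3] or Fisher information [4]. Such noise has to be paid for in control performance at every time step [5]. Alisic, Molinari, Paré and Sandberg [1], [2] introduced change-time privacy for linear systems and bounded the attacker's variance from below with the Chapman-Robbins inequality. In [1] they asked whether the inputs can be chosen so that the noise which is already present hides the change. Their answer is to select the direction of an open-loop step. However, as long as that step shifts the sensors at steady state, the attacker's error stays bounded, no matter how long the horizon is.

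The closest later work is that of Russo and Proutiere [6]. Their controller is told the change time, and it trades average reward against the Kullback-Leibler rate between the two regimes. A rate does not register the transient, which alone may reveal the change time. Umsonst and Sandberg [7] proposed randomness inside the controller to keep its state from an attacker who reads the sensors. Covert control [8] and covert change detection [9] hide the activity of the defender. In private sequential learning [10], the adversary sees the actions but not the responses, and worst-case privacy has an additive price in queries.

In this paper, the controller is not told the change time, and the eavesdropper sees every measurement that the controller uses. The situation looks unfavorable. A good controller waits for about $\log N$ nats of evidence before it acts, and this is also the amount needed to single out one time among $N$. Nevertheless, for rejection of a known step, we show that an extra cost that does not depend on $N$ brings the attacker's mean square error to within any given percentage of blind guessing. The controller adds no noise to the sensors. It responds to its alarms at random, so that a real change which was handled looks like a false alarm which was ignored. A converse for all causal controllers shows that the resulting entropy is optimal up to an additive constant. To our knowledge, neither direction was previously known.

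Section II formulates the problem. Section III gives the results and the controller, and Section IV applies them to a single room. The main theorem is proved in the Appendix.

## II. Problem Formulation

Consider the MIMO system
$$
x_{k+1}=Ax_k+Bu_k+b\,d_k,\qquad y_k=Cx_k+e_k,\qquad x_1=0, \tag{1}
$$
where $d_k=\mathbf 1\{k\ge\theta\}$. The change time $\theta$, called $k^*$ in [1], is uniform on $\{1,\dots,N\}$, with $N\ge2$. The noise $e$ is white and Gaussian with covariance $\Sigma_e\succ0$. After a change of output coordinates, $\Sigma_e=I$.

A *controller* chooses $u_k$ as a measurable function of $y_1,\dots,y_k$ and a private random seed $\omega$. The variables $\theta$, $e$ and $\omega$ are independent. The attacker knows the model and the control law, and observes $Y=(y_1,\dots,y_N)$. We write $\mathbb E_\infty$ for expectation when no change occurs.

After the change, the system should move to a target $(\bar x,\bar u)$ that satisfies $\bar x=A\bar x+B\bar u+b$. For a quadratic form $J\ge0$, the *regret* is
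$$
\mathcal R=\mathbb E\sum_{k=1}^N J(x_k-\bar xd_k,\;u_k-\bar ud_k).
$$
Let $\mathcal R_N^*$ be its infimum over all controllers, with no privacy requirement. We call $\mathcal R-\mathcal R_N^*$ the *surcharge*. It is a total over the horizon, not an average.

**Assumption 1.**

(i) $A$ is Schur stable.

(ii) $g:=C(I-A)^{-1}b\neq0$.

(iii) There is a constant $c_0$ such that all solutions of $x_{k+1}=Ax_k+Bu_k$ satisfy, for all $i\le j$,
$$
\sum_{k=i}^j\big(|x_k|^2+|u_k|^2\big)\le c_0\Big(|x_i|^2+\sum_{k=i}^jJ(x_k,u_k)\Big).
$$

Part (iii) holds for the cost $J=x^\top Qx+u^\top Ru$ with $Q,R\succ0$ that is used in [1]. Put
$$
\gamma=|g|^2/2,\qquad \kappa=J\big((I-A)^{-1}B\bar u,\ \bar u\big)/\gamma .
$$
Logarithms are natural. The constants in $O(\cdot)$ and $\lesssim$, and the constants $c>0$, depend only on the system, the cost and the target.

**Definition 1.** The privacy of a controller is measured by the conditional entropy $H(\theta|Y)$ and by the attacker's *advantage*
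$$
\mathrm{Adv}=\sup_{|\varphi|\le1,\ |\psi|\le1}\big|\mathbb E[\varphi(\theta)\psi(Y)]-\mathbb E\varphi(\theta)\;\mathbb E_\infty\psi(Y)\big| .
$$

The advantage is modeled on entropic security [11]. When it is small, no fixed yes/no question about $\theta$ can be answered much better with $Y$ than without it. The choice $\varphi=1$ shows that the attacker also cannot tell whether a change occurred at all.

The advantage controls the squared error, on which the privacy notion of [1] is based. Taking $\varphi=(\theta-\mathbb E\theta)/N$ and $\psi=\mathbb E[\varphi|Y]$ gives, for every estimator $\hat\theta$,
$$
\mathbb E(\hat\theta(Y)-\theta)^2\ge\frac{N^2-1}{12}-N^2\,\mathrm{Adv}. \tag{2}
$$
The first term is the error of the best blind guess.

**Problem 1.** How much privacy can a given surcharge buy?

**Problem 2.** Which property of the system decides whether privacy has to be paid for at every time step?

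## III. Main Results

The first theorem answers Problem 1 when the target returns the measured outputs to their original values, as in ordinary disturbance rejection.

**Theorem 1.** *Let Assumption 1 hold and let $C\bar x=0$. Then $\mathcal R_N^*=\kappa\log N+O(1)$. Moreover, for all $N\ge2$ and $1\le\Delta\le N$:*

*(a) There is a controller with surcharge at most $\Delta$ such that*
$$
H(\theta|Y)\ge\log\Delta-O(1),\qquad \mathrm{Adv}\lesssim\Delta^{-c}.
$$

*(b) Every controller with surcharge at most $\Delta$ satisfies*
$$
H(\theta|Y)\le\log\Delta+O(1),\qquad \mathrm{Adv}\ge c\,\Delta^{-1/2}-N^{-1/2}.
$$

*Proof.* The proof is given in the Appendix. ∎

Logarithmic regret is what quickest detection theory suggests [12], and it has been obtained in related control problems [13]. The contribution lies in (a) and (b). They have three consequences.

- The best achievable number of effective candidates for the change time, $e^{H(\theta|Y)}$, is proportional to the surcharge.
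- The advantage can tend to zero as $N\to\infty$ if and only if the allowed surcharge tends to infinity, however slowly.
- With an extra cost of $\varepsilon\in[1/N,1]$ per step, the least possible leakage is $I(\theta;Y)=\log(1/\varepsilon)+O(1)$, regardless of the horizon.

Randomization is essential. Let $x^u$ be the part of the state that is driven by $u$. The controller can always form the open-loop output
$$
r_k:=y_k-Cx^u_k=e_k+s_{k-\theta},\qquad s_j=\sum_{i=0}^{j-1}CA^ib,
$$
where $s_j=0$ for $j\le0$. For any sequence $f$, define
$$
S_k(f)=\sum_{i=1}^k(g^\top f_i-\gamma),\qquad W_k(f)=S_k(f)-\min_{0\le j\le k}S_j(f).
$$
The statistic $W$ is Page's CUSUM [14].

**Proposition 1.** *Under Assumption 1, every deterministic controller admits an estimator with $\mathbb E(\hat\theta(Y)-\theta)^2=O(1)$.*

*Proof.* The attacker recomputes $u$, and hence $r$, from $Y$. Let $\hat\theta$ minimize $S_j(r)$ over $1\le j\le N$. By (6) in the Appendix, $|\hat\theta-\theta|$ has exponential tails. ∎

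### A. A Private Controller

Let $C\bar x=0$, and put $F_j=-\sum_{i=0}^{j-1}CA^iB\bar u$, with $F_j=0$ for $j\le0$. Both $s_j$ and $F_j$ converge exponentially to $g$. Write $F^t=(F_{k-t})_{k\ge1}$ and $s^\theta=(s_{k-\theta})_{k\ge1}$. Adding $\bar u$ to the input from time $t$ onward subtracts $F^t$ from the output.

**Definition 2.** Fix a threshold $h>0$, and let $\omega_1,\omega_2,\dots$ be independent fair bits. The controller keeps a list $T_1<\dots<T_a$ of the start times of its active corrections. The list is initially empty. Let $r^{(j)}=r-F^{T_1}-\dots-F^{T_j}$. At time $k$:

1. If $S_k(r^{(j-1)})\le S_{T_j}(r^{(j-1)})$ for some $j$, take the smallest such $j$ and delete $T_j,\dots,T_a$.
2. Let $a$ be the remaining length. If $W_k(r^{(a)})\ge h$ and $\omega_k=1$, append $k$.
3. Apply $u_k=a_k\bar u$, where $a_k$ is the resulting length.

Thus an alarm starts a correction with probability one half, and the correction is withdrawn as soon as later data stop supporting it. The same rule continues to run on top of an active correction. Otherwise, the controller's behavior would be different after the real change, which would reveal it.

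The list length is a function $a_k(r,\omega)$, and the output is a function $y=\mathcal Y(r,\omega)$. Neither function depends on $\theta$. With no change, the output is $\mathcal Y(e,\omega)$.

Call $k$ a *point of no return* if $S_i(r)>S_k(r)$ for all $i>k$. Let $T$ be the first point of no return with $W_T(r)\ge h$ and $\omega_T=1$.

**Lemma 1.** *Suppose that $T<\infty$. Let $e'=r-F^T=e+s^\theta-F^T$, and let $\omega'$ be $\omega$ with bit $T$ set to zero. Then*
$$
a_k(r,\omega)=\mathbf 1\{k\ge T\}+a_k(e',\omega')\quad\text{for all }k,\qquad y=\mathcal Y(e',\omega').
$$

*Proof.* Since $e'_k=r_k$ for $k\le T$, the two runs agree up to and including step 1 at time $T$. At that moment the list is empty. Indeed, a surviving first entry $T_1<T$ would satisfy $S_i(r)>S_{T_1}(r)$ for $T_1<i\le T$, and hence for all $i>T_1$. It would also satisfy $W_{T_1}(r)\ge h$ and $\omega_{T_1}=1$, contradicting the minimality of $T$.

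The first run now appends $T$ and never deletes it, while the second run appends nothing. From then on, $r^{(j+1)}$ in the first run equals $e'^{(j)}$ in the second. By induction, the lists differ only by the entry $T$. The extra correction contributes $-F^T$ to the output, which gives the last identity. ∎

The output after a real change is therefore exactly an output of the unchanged system, with one pulse added to the noise and one alarm ignored. The Appendix shows that this pulse is hidden among the roughly $Ne^{-h}$ similar pulses that the noise produces by itself. Those pulses cost nothing to generate, and responding to one costs $O(1)$ on average.

### B. Zeros and the Steady-State Trade-off

The condition in Theorem 1 can be written as
$$
\begin{bmatrix}A-I&B&b\\ C&0&0\end{bmatrix}\begin{bmatrix}\bar x\\ \bar u\\ 1\end{bmatrix}=0 .
$$
It says that $(\bar u,1)$ is a zero-input direction at the single point $z=1$. A fully private direction in [1] must cancel the whole step response, and using it requires knowledge of $\theta$.

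For a general target, define
$$
J_p=\min\{J(x-\bar x,u-\bar u):\ x=Ax+Bu+b,\ Cx=0\}, \tag{3}
$$
with $J_p=\infty$ if the program is infeasible. By Assumption 1(iii), $J$ is positive definite on the solutions of $x=Ax+Bu$. Hence the minimum is attained when (3) is feasible, and $J_p=0$ if and only if $C\bar x=0$. The next theorem answers Problem 2.

**Theorem 2.** *Let Assumption 1 hold. Every sequence of controllers with $\mathrm{Adv}\to0$ as $N\to\infty$ satisfies $\liminf\mathcal R/N\ge J_p/6$. If $J_p<\infty$, some such sequence has $\mathcal R/N\to J_p/6$.*

*Proof.* For the lower bound, pass to a subsequence that attains the lower limit. We may assume that $\mathcal R=O(N)$. Assumption 1(iii), applied before and after $\theta$, gives $\mathbb E\sum_{k\le N}(|x_k|^2+|u_k|^2)=O(N)$.

Fix $0<\alpha<\alpha'<1$ and average the signals over $\alpha N<k\le\alpha'N$. Let $(x^1,u^1)$ and $(x^0,u^0)$ be the means of the averaged state and input, given $\theta\le\alpha N$ and $\theta>\alpha'N$, respectively. Since $\mathrm{Adv}\to0$, the total variation distance between the two conditional laws of $Y$ tends to zero. The averaged output has bounded second moments, so $C(x^1-x^0)\to0$.

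Averaging (1) leaves boundary terms of order $N^{-1/2}$. Thus $(x^1-x^0,u^1-u^0)$ is bounded and satisfies the constraints of (3) up to $o(1)$. In particular, (3) is feasible.

For $p,p'\ge0$ with $p+p'\le1$, one has $pJ(z)+p'J(z')\ge pp'J(z-z')$. Together with Jensen's inequality, this shows that the regret per step in the window is at least
$$
\alpha J(x^1-\bar x,u^1-\bar u)+(1-\alpha')J(x^0,u^0)-o(1)\ge\alpha(1-\alpha')J_p-o(1).
$$
Summing over finer and finer partitions gives $J_p\int_0^1t(1-t)\,dt=J_p/6$.

For attainment, let $(x_p,u_p)$ solve (3). Use Theorem 1(a) for this target with $\Delta=\sqrt N$. Add the public ramp $(k/N)(\bar u-u_p)$ to the input, and subtract its response from the measurements fed to the controller. This shifts $Y$ by a known sequence, so the advantage is unchanged. The tracking error is the sum of a term with expected cost $O(\sqrt N)$ and
$$
(k/N-d_k)(\bar x-x_p,\ \bar u-u_p)+O(1/N).
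$$
Since $\mathbb E(k/N-d_k)^2=(k/N)(1-k/N)$, the Cauchy-Schwarz inequality gives $\mathcal R=NJ_p/6+o(N)$. ∎

### C. Process Noise and Unstable Plants

Process noise was left for future work in [1], and unstable plants were identified in [2] as the least private ones. Theorem 1 extends to both under a condition on the LQG compensator.

Add independent white Gaussian process noise to (1), and allow $A$ to be unstable. Let $J=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. Suppose that the control and filter Riccati equations have stabilizing solutions $P$ and $\Pi$, and put
$$
\Lambda=R+B^\top PB,\qquad K_c=\Lambda^{-1}B^\top PA,
$$
$$
K_f=\Pi C^\top(C\Pi C^\top+I)^{-1},\qquad G=I-K_fC.
$$
Let $x_1\sim\mathcal N(0,\Pi)$ independently, and add the terminal cost $(x_{N+1}-\bar x)^\top P(x_{N+1}-\bar x)$.

**Corollary 1.** *In this setting, suppose that $C\bar x=0$, that $C(I-AG)^{-1}b\ne0$, and that $A_c=(A-BK_c)G$ is Schur stable. Then statements (a) and (b) of Theorem 1 hold.*

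*Proof.* Let $\check x$ be the Kalman predictor that assumes no change, and introduce the input $\tilde u_k=u_k+K_c(G\check x_k+K_fy_k)$. Starting from zero, define
$$
x^\circ_{k+1}=A_cx^\circ_k+(A-BK_c)K_fy_k,
$$
$$
\zeta_{k+1}=A_c\zeta_k+B\tilde u_k,\qquad \chi_{k+1}=AG\chi_k+bd_k .
$$
Then $\check x=x^\circ+\zeta$, and the predictor that knows $\theta$ is $\check x+\chi$. Its innovations $\tilde e$ are white, Gaussian and independent of $(\theta,\omega)$. Hence
$$
\tilde y:=y-Cx^\circ=C(\chi+\zeta)+\tilde e .
$$
The map $y\mapsto\tilde y$ is public and causally invertible, so it preserves both privacy measures and the class of controllers.

We have obtained a system of the form (1) with state $(\chi,\zeta)$. It satisfies Assumption 1 for $\tilde J=|\Lambda^{1/2}(\tilde u+K_cG\chi)|^2$, because $\chi$ decays autonomously when $d=0$ and $A_c$ is stable. Direct substitution shows that
$$
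\bar\chi=(I-AG)^{-1}b,\qquad \bar\zeta=\bar x-\bar\chi
$$
is an equilibrium for the input $\bar u+K_c(\bar x-G\bar\chi)$. Its output is $C\bar x=0$, so Theorem 1 applies with this target. Denote the regret and surcharge of the new system by $\tilde{\mathcal R}$ and $\tilde\Delta$.

By completion of squares, the original cost equals $\tilde{\mathcal R}-2\bar x^\top P\,\mathbb Ex_\theta$ plus a term that does not depend on the controller. The linear term comes from the jump of the target. Furthermore,
$$
\mathbb E_\infty x_{k+1}=(A-BK_c)\mathbb E_\infty x_k+B\,\mathbb E_\infty\tilde u_k,\qquad \sum_{k<N}\Big(1-\frac kN\Big)\mathbb E_\infty|\tilde u_k|^2\lesssim\tilde{\mathcal R}.
$$
Causality and the Cauchy-Schwarz inequality therefore give
$$
|\mathbb Ex_\theta|\lesssim\frac1N\sum_{k<N}\mathbb E_\infty|\tilde u_k|\lesssim\Big(\frac{\tilde{\mathcal R}\log N}{N}\Big)^{1/2}\lesssim1+\tilde\Delta^{1/2}.
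$$
The original surcharge is thus $\tilde\Delta+O(1+\tilde\Delta^{1/2})$, which only changes the constants in (a) and (b). ∎

## IV. Example

Consider one room with temperature deviation $x_k$, heater deviation $u_k$ and a unit occupancy load:
$$
x_{k+1}=\alpha x_k+(1-\alpha)(u_k+d_k),\qquad 0<\alpha<1 .
$$
The sensor measures $x_k$ with noise variance $\sigma_e^2$, and $J=x^2+u^2$.

If the temperature is to be restored, then $(\bar x,\bar u)=(0,-1)$ and $\gamma=1/(2\sigma_e^2)$, so $\kappa=4\sigma_e^2$. If it is instead to settle at $\bar x\neq0$, then $\bar u=\bar x-1$ and $J_p=2\bar x^2$. The table collects the resulting analytical values.

| Target | Controller | Regret | Attacker's least mean square error |
|---|---|---|---|
| $\bar x=0$ | Any deterministic | $\ge4\sigma_e^2\log N-O(1)$ | $O(1)$ |
| $\bar x=0$ | Theorem 1(a) | $\le4\sigma_e^2\log N+\Delta+O(1)$ | $(1-O(\Delta^{-c}))N^2/12$ |
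| $\bar x\ne0$ | Theorem 2 | $(\bar x^2/3+o(1))N$ | $(1-o(1))N^2/12$ |

For a designer, this means that sensors which are regulated to a fixed set point are cheap to protect. Sensors whose set point depends on occupancy are expensive to protect.

## V. Conclusions

For rejection of a known step, a controller can detect and cancel the change while an eavesdropper with the same measurements does hardly better than blind guessing in mean square. The extra cost does not grow with the horizon, and the best conditional entropy is its logarithm up to an additive constant. When the target is not a zero direction at $z=1$, a vanishing advantage costs exactly $J_p/6$ per step.

The results concern a single step of known size and direction, a uniform prior, and actuator signals that the attacker cannot read. The constants have not been optimized, and the best exponent of $\Delta$ in the advantage is not determined. Steps whose size is unknown to the controller remain open.

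## References

[1] R. Alisic, M. Molinari, P. E. Paré, and H. Sandberg. Maximizing privacy in MIMO cyber-physical systems using the Chapman-Robbins bound. arXiv:2009.03850, 2020.

[2] R. Alisic, M. Molinari, P. E. Paré, and H. Sandberg. Bounding privacy leakage in smart buildings. arXiv:2003.13187, 2020.

[3] J. Le Ny and G. J. Pappas. Differentially private filtering. *IEEE Trans. Automatic Control*, 59(2):341–354, 2014.

[4] F. Farokhi and H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. *Automatica*, 99:275–288, 2019.

[5] K. Yazdani, A. Jones, K. Leahy, and M. Hale. Differentially private LQ control. arXiv:1807.05082, 2018.

[6] A. Russo and A. Proutiere. Minimizing information leakage of abrupt changes in stochastic systems. arXiv:2103.01658, 2021.

[7] D. Umsonst and H. Sandberg. On the confidentiality of controller states under sensor attacks. arXiv:2001.02714, 2020.

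[8] B. Amihood and A. Cohen. Covertly controlling a linear system. arXiv:2212.01052, 2022.

[9] Y.-F. Lo and M. R. Bloch. Covert Bayesian quickest change detection. arXiv:2605.16140, 2026.

[10] J. N. Tsitsiklis, K. Xu, and Z. Xu. Private sequential learning. arXiv:1805.02136, 2018.

[11] Y. Dodis and A. Smith. Entropic security and the encryption of high entropy messages. In *Theory of Cryptography Conference*, 2005.

[12] G. Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 42(6):1897–1908, 1971.

[13] A. Ch. Madhusudanarao and R. Singh. Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation. arXiv:2610.10250, 2026.

[14] E. S. Page. Continuous inspection schemes. *Biometrika*, 41:100–115, 1954.

[15] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

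[16] M. Pollak. Optimal detection of a change in distribution. *Ann. Statist.*, 13(1):206–227, 1985.

## Appendix: Proof of Theorem 1

### A. Preliminaries

Call a random variable $V$ *tame* if $\mathbb P(|V|>z)\lesssim e^{-cz}$ for all $z\ge0$. The letter $\Gamma$ denotes a nonnegative tame variable that may change from line to line. We use three standard facts.

**(F1)** For fixed $\epsilon>0$ and a stopping time $t$, the variable $\sup_{k\ge t}\big(|\sum_{t<i\le k}g^\top e_i|-\epsilon(k-t)\big)$ is tame. The same holds backward from a fixed time. This follows from Gaussian tails and a union bound.

**(F2)** The increments $\xi$ of $S(e)$ are $\mathcal N(-\gamma,2\gamma)$. Thus $\mathbb Ee^{\xi}=1$ and $\beta:=\mathbb Ee^{\xi/2}<1$. The maximal inequality and time reversal give
$$
\mathbb P\Big(\sup_{k\ge j}S_k(e)-S_j(e)\ge h\Big)\le e^{-h},\qquad \mathbb P(W_k(e)\ge h)\le e^{-h}.
$$

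**(F3)** For a walk or a CUSUM with independent Gaussian increments of variance $2\gamma$ and bounded means, the overshoot at the first upcrossing of a positive level is tame. Indeed, log-concavity gives $\mathbb P(\xi\ge t+z\mid\xi\ge t)\le\mathbb P(\xi\ge z)/\mathbb P(\xi\ge0)$ for $t\ge0$.

For $k\ge\theta$, put $X_k=\sum_{\theta<i\le k}(g^\top e_i+\gamma)$. Since $\sum_{j\ge1}|s_j-g|<\infty$,
$$
S_k(r)-S_\theta(r)=X_k+O(1)\qquad(k\ge\theta). \tag{4}
$$
Also,
$$
r_k=e_k\qquad(k\le\theta). \tag{5}
$$
By (F1), it follows that
$$
\big|S_k(r)-S_\theta(r)-\gamma|k-\theta|\big|\le\tfrac\gamma4|k-\theta|+\Gamma\qquad\text{for all }k\ge0. \tag{6}
$$
These three relations do not use $C\bar x=0$.

In Parts B–E we analyze Definition 2, run for all $k\ge1$, with
$$
h=\log(N/K)+c_1+1,\qquad c_1=\sum_{j\ge1}\big(|g^\top(s_j-g)|+|g^\top(F_j-g)|\big),
$$
where $1\le K\le N$. Tail bounds in these parts hold for each fixed $\theta$, uniformly in $\theta$. The symbols $S$ and $W$ without an argument refer to $r$.

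### B. The Time of the Lasting Correction

Let $\tau$ be the first $k\ge\theta$ with $W_k\ge h$, and let $D=T-\tau$.

**Lemma 2.** *The variables $W_\tau-h$, $X_\tau-h$ and $D$ are tame. Moreover, $\tau-\theta\le2(h+\Gamma)/\gamma$ and $\mathbb E(\tau-\theta)=h/\gamma+O(1)$.*

*Proof.* The variable $W_\tau-h$ is controlled by (F2) when $\tau=\theta$, and by (F3) otherwise. By (6),
$$
S_\tau-S_\theta\le W_\tau\le S_\tau-S_\theta+\Gamma.
$$
Together with (4), (6) and Wald's identity, this proves the claims about $X_\tau$ and $\tau$.

If $D<0$, then $T<\theta$ and $S_\theta>S_T$. Hence $W_\theta\ge h$ and $\tau=\theta$. By (F2), $\mathbb P(D\le-t)\le\sum_{n\ge t}\beta^n$ for $t\geq1$.

For the upper tail, fix an integer $t\ge1$. Outside an event of probability $O(e^{-ct})$, we have $S_k-S_\tau\ge\gamma t/2$ for all $k>\tau+t$, and the squares of the first $t+1$ increments after $\tau$ sum to $O(t)$.

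Let $m_0<m_1<\cdots$ be the points of no return in $[\tau,\infty)$. Then $m_0$ is the last minimizer of $S$ on $[\tau,\infty)$, and $m_{i+1}$ is its last minimizer on $(m_i,\infty)$. Therefore
$$
S_{m_0}\le S_\tau,\qquad 0<S_{m_{i+1}}-S_{m_i}\le S_{m_i+1}-S_{m_i}.
$$
Sum these differences from the last $m_i$ with $S_{m_i}\le S_\tau$ to the first $m_i$ beyond $\tau+t$. The sum is at least $\gamma t/2$, so it has at least $ct$ terms by the Cauchy-Schwarz inequality. Thus at least $ct-1$ points of no return in $[\tau,\tau+t]$ have $S>S_\tau$, and hence $W\ge h$. The bits are independent of $r$, so $\mathbb P(D>t)\lesssim e^{-ct}+2^{-ct}$. ∎

### C. Regret of the Controller

Let $n_k(f,h)$ be the number of consecutive times, ending at $k$, at which $W(f)\ge h$. While the first list entry survives, $W(f)$ stays at or above $h$. At most one entry is added per step, so
$$
a_k(f,\omega)\le n_k(f,h). \tag{7}
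$$

Put $h'=h-c_1>0$ and $n_k=n_k(e,h')$. The CUSUM is not reflected at zero during such a run. Hence (F2) gives, for $0\le i<k$,
$$
\mathbb P(n_k>i)\le\beta^i\,\mathbb E\big[e^{(W_{k-i}(e)-h')/2}\mathbf 1\{W_{k-i}(e)\ge h'\}\big]\le2e^{-h'}\beta^i .
$$
Thus $n_k$ is tame and $\mathbb En_k^2\lesssim K/N$.

Under the input $\bar u\mathbf 1\{k\ge\tau\}$, the tracking error would be bounded. It would vanish before $\theta$, approach $-((I-A)^{-1}B\bar u,\bar u)$ exponentially on $[\theta,\tau)$, and decay exponentially afterward. Its cost would be at most $\kappa\gamma(\tau-\theta)+O(1)$.

The actual input differs from this by $\bar u\epsilon_k$, where $\epsilon_k=a_k-\mathbf 1\{k\ge\tau\}$ is an integer. By stability, the cost increases by at most $O(\sum_{k\le N}(|\epsilon_k|+\epsilon_k^2))$. Consequently,
$$
\mathcal R\le\kappa h+O\Big(1+\mathbb E\sum_{k\le N}\epsilon_k^2\Big).
$$

Let $T^+=\max(T,\tau)$. By (F1) and Lemma 2, $W_{T^+}(e')\le h+\Gamma$. After $T^+$, the increments of $S(e')$ and $S(e)$ differ by at most $c_1$ in total absolute value. Hence
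$$
W_{T^+}(e')+S_k(e')-S_{T^+}(e')\le h+\Gamma-\tfrac\gamma2(k-\tau)\qquad(k\ge T^+).
$$
So there is a time $\rho\ge T^+$, with $\rho-\tau$ tame, such that the left side is below $h$ for all $k>\rho$. Consider four ranges of $k$.

- For $k<\theta$, (7) gives $0\le\epsilon_k\le n_k$.
- For $\theta\le k<\tau$, (7) gives $\epsilon_k=0$.
- For $\tau\le k\le\rho$, we have $|\epsilon_k|\le2+n_\theta+\rho-\tau$. This range contributes $O(1)$ in expectation.
- For $k>\rho$, Lemma 1 gives $0\le\epsilon_k\le n_k(e',h)$. If $W(e')$ has no zero in $(T^+,k]$, then $W_k(e')<h$ and $\epsilon_k=0$. Otherwise, $W(e')\le W(e)+c_1$ from that zero onward, so $\epsilon_k\le n_k$.

It follows that
$$
\mathcal R\le\kappa\log N+O(K). \tag{8}
$$

### D. Entropy Achieved by the Controller

Let $\nu$ be the law of $(e,\omega)$. Put $q^t=s^\theta-F^t\in\ell^2$. On $\{D=j,\ T=t\}$, the map $(e,\omega)\mapsto(e',\omega')$ translates $e$ by $q^t$ and flips bit $t$.

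For fixed $j$, the images for different $t$ are disjoint. If $j<0$, then $t=\theta+j$. If $j\ge0$, then $e'$ agrees with $r$ up to time $\tau$, so $e'$ determines $\tau$ and hence $t=\tau+j$.

By the Gaussian translation formula, the image of $\nu$ restricted to $\{D=j\}$ has a density $L_{\theta,j}$ with respect to $\nu$, and
$$
\log L_{\theta,D}(e',\omega')=\langle q^T,e\rangle+\tfrac12\|q^T\|_2^2=:\Xi .
$$
The density of $(e',\omega')$ is $L_\theta=\sum_jL_{\theta,j}$.

We claim that $\Xi-h$ is tame. Decompose
$$
q^T=g\mathbf 1_{(\theta,\tau]}+(s^\theta-g\mathbf 1_{(\theta,\infty)})+(g\mathbf 1_{(\tau,\infty)}-F^T).
$$
The last two terms are bounded and have $\ell^1$ norm $O(1+|D|)$. Therefore
$$
\Xi=X_\tau+\langle s^\theta-g\mathbf 1_{(\theta,\infty)},e\rangle+V_D+O(1+|D|).
$$
Here $V_j=\langle g\mathbf 1_{(\tau,\infty)}-F^{\tau+j},e\rangle$ for $j\ge0$, and $\theta$ replaces $\tau$ for $j<0$. The second term is Gaussian with bounded variance. Each $V_j$ is centered Gaussian with variance $O(1+|j|)$, by the strong Markov property when $j\ge0$. Thus
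$$
\mathbb P(|V_D|>z)\le\mathbb P(|D|>z)+\sum_{|j|\le z}\mathbb P(|V_j|>z)\lesssim e^{-cz},
$$
and the claim follows from Lemma 2.

Convexity of relative entropy now gives $\mathrm{KL}(L_\theta\nu\,\|\,\nu)\le\mathbb E\Xi+H(D)=h+O(1)$. By Lemma 1, $Y$ is a function of $(e',\omega')$ that does not depend on $\theta$. Data processing yields $I(\theta;Y)\le h+O(1)$, that is,
$$
H(\theta|Y)\ge\log K-O(1). \tag{9}
$$

### E. Advantage Achieved by the Controller

By Lemma 1,
$$
\mathrm{Adv}\le\sup_{|\varphi|\le1}\Big\|\frac1N\sum_{\theta=1}^N\varphi(\theta)(L_\theta-1)\Big\|_{L^1(\nu)} .
$$
We bound this by a truncated second moment, a standard method in detection theory [15]. Fix $z\ge1$, put $\ell=\lceil2(h+z)/\gamma\rceil$, and call $(\theta-2\ell,\theta+2\ell]$ the window of $\theta$.

*Localization.* Let $\hat T$ be the first positive $k\in(\theta-\ell,\theta+\ell]$ such that:

- $\omega_k=1$;
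- the CUSUM of $r$, restarted at $\max(0,\theta-2\ell)$, is at least $h$ at time $k$;
- $S_i>S_k$ for $k<i\le\theta+2\ell$.

Put $\hat T=\theta$ if there is no such $k$. Then $\hat T=T$ whenever the following three events occur:

1. Either $\theta\le2\ell$, or $W$ vanishes somewhere in $(\theta-2\ell,\theta-\ell]$.
2. $T\in(\theta-\ell,\theta+\ell]$.
3. $S_i>S_k$ for all $i>\theta+2\ell$ and all positive $k\in(\theta-\ell,\theta+\ell]$.

Each event fails with probability $O(e^{-cz})$, by (F2), Lemma 2 and (6), respectively.

Now add $q^{\hat T}$ to $e$ inside the window only, and set bit $\hat T$ to zero. The resulting density $\hat L_\theta$ depends only on coordinates in the window. The omitted part of $q^{\hat T}$ has norm $O(e^{-c\ell})$. Conditionally on the window, it translates independent Gaussian coordinates, so it changes their law by $O(e^{-c\ell})$ in total variation. Hence $\|L_\theta-\hat L_\theta\|_1\lesssim e^{-cz}$.

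*Truncation.* Let $E_\theta$ be the set of sequences $f$ for which some $t\in[\theta,\theta+\ell]$ satisfies $S_t(f)-S_\theta(f)\ge h-z$ and
$$
S_j(f)-S_\theta(f)\ge\tfrac\gamma2|j-\theta|-z\qquad\text{for }\max(0,\theta-\ell)\le j\le t. \tag{10}
$$
On $[0,\tau]$, the walks $S(e')$ and $S(r)$ differ by $O(|D|)$. Taking $t=\tau$ and using (6) and Lemma 2, we get $\mathbb P(e'\notin E_\theta)\lesssim e^{-cz}$.

Put $M=(2z+1)e^{h+z}$. The event $\{|D|\le z,\ \Xi\le h+z,\ e'\in E_\theta\}$ has probability $1-O(e^{-cz})$. The image of $\nu$ restricted to this event has density at most $\min(L_\theta,M)\mathbf 1_{E_\theta}$. Therefore
$$
U_\theta:=\min(\hat L_\theta,M)\mathbf 1_{E_\theta}\qquad\text{satisfies}\qquad\|L_\theta-U_\theta\|_1\lesssim e^{-cz}.
$$

*Covariances.* Under $\nu$, the variables $U_\theta$ and $U_{\theta'}$ are independent if $|\theta-\theta'|>4\ell$. By (F2), $\nu(E_\theta)\le e^{z-h}$.

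Suppose that $\theta'-\theta>2z/\gamma$ and $f\in E_\theta\cap E_{\theta'}$. The time $t$ associated with $\theta$ must precede $\theta'$. Otherwise, adding (10) for $\theta$ at $j=\theta'$ to (10) for $\theta'$ at $j=\theta$ would give $0\ge\gamma(\theta'-\theta)-2z$. The two rises by $h-z$ therefore use disjoint increments, and $\nu(E_\theta\cap E_{\theta'})\le e^{2(z-h)}$.

Since $\ell\lesssim ze^h$ and $e^h\lesssim N/K$, we obtain
$$
\mathrm{Var}_\nu\Big(\frac1N\sum_\theta\varphi(\theta)U_\theta\Big)\lesssim\frac{M^2}N\big(ze^{z-h}+\ell e^{2(z-h)}\big)\lesssim\frac{e^{5z}}K .
$$
Thus $\mathrm{Adv}\lesssim e^{-cz}+(e^{5z}/K)^{1/2}$. The choice $z=1+\frac1{10}\log K$ gives
$$
\mathrm{Adv}\lesssim K^{-c}. \tag{11}
$$

### F. No Controller Can React Early

Now consider an arbitrary controller with finite regret, with $\theta$ uniform. The input is a causal function of $(r,\omega)$ that does not depend on $\theta$. Let $R_0$ be the expected cost incurred before $\theta$, and put
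$$
v_k=|u_k|+|x^u_k|,\qquad h_0=\log\frac N{1+R_0}.
$$
Causality and Assumption 1(iii) give
$$
\sum_{k\le N}(1-k/N)\,\mathbb E_\infty v_k^2=\mathbb E\sum_{k<\theta}v_k^2\lesssim R_0. \tag{12}
$$

From here on, $h$ is a free level. Let $t_h$ be the first $k\ge\theta$ with $X_k\ge h$. Let $\sigma$ be the minimum of $t_{h_0}$, $N$, and the first $k\ge\theta$ with $v_\theta+\dots+v_k>1$. Given $(\theta,\omega)$, this is a stopping time.

**Lemma 3.** *For all $z\ge0$, $\ \mathbb P(\sigma<t_{h_0-z})\lesssim e^{-cz}$.*

*Proof.* Put $h=h_0-z$ and $\lambda=e^{-z/2}$. We may assume that $h>0$, since otherwise $t_h=\theta$. The delay $t_h-\theta$ is independent of $\theta$ and has mean $O(1+h)$. Also, $1+h\le e^h\le Ne^{-z}$. Hence $\mathbb P(t_h>(1-\lambda)N)\lesssim\lambda$.

If $\sigma<t_h\le(1-\lambda)N$, then (4) shows that the event
$$
\mathcal B=\Big\{\sum_{\theta\le k\le(1-\lambda)N}v_k\,\mathbf 1\{S_k-S_\theta\le \bar h\}>1\Big\}
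$$
occurs, where $\bar h$ is $h$ plus a suitable positive constant.

Let $\tilde{\mathbb P}$ be the law of $(\theta,r,\omega)$ when $s_j$ is replaced by $g$ for all $j\ge1$. The second moment of $d\mathbb P/d\tilde{\mathbb P}$ under $\tilde{\mathbb P}$ is $\exp(\sum_{j\ge1}|s_j-g|^2)$. Thus $\mathbb P(\mathcal B)\lesssim\tilde{\mathbb P}(\mathcal B)^{1/2}$.

Under $\tilde{\mathbb P}$, the likelihood ratio at time $k$ of a change at $j\le k$ against no change is $e^{S_k-S_j}$. Markov's inequality gives
$$
\tilde{\mathbb P}(\mathcal B)\le\frac1N\sum_{k\le(1-\lambda)N}\mathbb E_\infty[v_k\mathcal V_k],\qquad \mathcal V_k=\sum_{j=1}^ke^{S_k-S_j}\mathbf 1\{S_k-S_j\le\bar h\}.
$$
The variable $\mathcal V_k$ is a truncated Shiryaev-Roberts statistic, see [16].

Let $X^+$ be a walk from zero with $\mathcal N(\gamma,2\gamma)$ increments. Its expected number of visits to any unit interval is $O(1)$, and to $(-\infty,t]$ it is $O(1+t)$ for $t\ge0$. Time reversal and exponential tilting give
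$$
\mathbb E_\infty\mathcal V_k^2\le2\sum_{0\le i\le j}\mathbb E\big[e^{X_i^+}\mathbf 1\{X_i^+\le\bar h,\ X_j^+\le\bar h\}\big]\lesssim\sum_{n\ge0}(2+n)e^{\bar h-n}\lesssim e^h .
$$
By (12) and the Cauchy-Schwarz inequality,
$$
\tilde{\mathbb P}(\mathcal B)\lesssim\Big(\frac{e^hR_0}{\lambda N}\Big)^{1/2}\le e^{-z/4}.\qquad∎
$$

With $z=\gamma n/2$, Lemma 3 and the strong Markov property give
$$
\mathbb P(t_{h_0}-\sigma>n)\le\mathbb P(\sigma<t_{h_0-z})+\mathbb P(t_{h_0}-t_{h_0-z}>n)\lesssim e^{-cn}.
$$
By Wald's identity, $\mathbb E(\sigma-\theta)\ge h_0/\gamma-O(1)$.

For $\theta\le k<\sigma$, the tracking error is within $O(v_k+e^{-c(k-\theta)})$ of $-((I-A)^{-1}B\bar u,\bar u)$, and these $v_k$ sum to at most one. By convexity of $J$, this interval costs at least $\kappa\gamma(\sigma-\theta)-O(1)$. If $R_1$ denotes the expected cost on $[\sigma,N]$, then
$$
\mathcal R\ge R_0+\kappa\log\frac N{1+R_0}+R_1-O(1)\ge\kappa\log N+\tfrac12R_0+R_1-O(1). \tag{13}
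$$

Together with (8) for $K=1$, this proves $\mathcal R_N^*=\kappa\log N+O(1)$. The surcharge of Definition 2 is therefore at most $c_2K$ for some constant $c_2\ge1$. For $\Delta\ge c_2$, part (a) follows from (9) and (11) with $K=\Delta/c_2$. For $1\le\Delta<c_2$, any controller with surcharge at most one will do, since $H(\theta|Y)\ge0$ and $\mathrm{Adv}\le2$.

### G. An Attack on Every Controller

Let the surcharge be at most $\Delta$. By (13), $R_0+R_1\lesssim\Delta$. If $h_0\le0$, then $N\lesssim\Delta$ and the entropy bound is trivial. Assume therefore that $h_0>0$. Define
$$
Z_j(f)=\max_{j\le t\le N}S_t(f)-S_j(f),\qquad \mathcal L_h(f)=\{1\le j\le N:\ Z_j(f)\ge h\}.
$$
We show that the lists $\mathcal L_h(y)$ are short and are likely to contain $\theta$.

*Decomposition of the output.* Write
$$
y=y'+g\mathbf 1_{(\theta,\sigma]},\qquad y'=e+\mu,\qquad \mathcal E=\sum_{k\le N}|\mu_k|^2 .
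$$
For $k\le\theta$, we have $\mu_k=Cx_k$, with expected energy $O(R_0)$. On $(\theta,\sigma]$, we have $\mu_k=Cx_k^u+s_{k-\theta}-g$, with $\ell^1$ norm $O(1)$. For $k>\sigma$, we have $\mu_k=C(x_k-\bar x)$, with expected energy $O(1+R_0+R_1)$ by Assumption 1(iii). Hence $\mathbb E\mathcal E\lesssim\Delta$.

Each $\mu_k$ is determined by $(\theta,\omega,e_1,\dots,e_{k-1})$. By the chain rule and convexity, the laws of the first $N$ samples satisfy
$$
\mathrm{KL}(\text{law of }y'\,\|\,\text{law of }e)\le\tfrac12\mathbb E\mathcal E\lesssim\Delta . \tag{14}
$$

*The list for $y'$.* For pure noise, $Z_N=0$ and $Z_{j-1}=(Z_j+\xi_j)_+$, which is a Markov chain in reverse time. For $h>0$, put
$$
\Phi(t)=1+\min(e^{t-h},e^{(t-h)/2}),\qquad e^{\eta}=\frac2{1+\beta}.
$$
By (F2), $\mathbb E\Phi(t+\xi)\le e^{-\eta\mathbf 1\{t\ge h\}}\Phi(t)$. Reflection at zero adds at most $e^{-h}$ to $\Phi$. Thus
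$$
e^{\eta\mathbf 1\{t\ge h\}}\,\mathbb E\Phi((t+\xi)_+)\le(1+2e^{-h})\Phi(t).
$$
Iteration gives $\mathbb Ee^{\eta|\mathcal L_h(e)|}\le(1+2e^{-h})^{N+1}$. The variational inequality $\mathbb E_pV\le\mathrm{KL}(p\|p')+\log\mathbb E_{p'}e^V$ and (14) then yield
$$
\mathbb E|\mathcal L_h(y')|\lesssim\Delta+Ne^{-h}. \tag{15}
$$
This bound holds trivially for $h\le0$.

*The list for $y$.* On $[\theta,\sigma]$, we have $S_t(y)-S_\theta(y)=X_t+O(1)$. Also, $|g^\top\mu_k|\le\gamma/2+|\mu_k|^2$. By (F1) and (F3),
$$
Z_\theta(y)\le h_0+\mathcal E+\Gamma,\qquad S_j(y)-S_\theta(y)\ge\tfrac\gamma4|j-\theta|-\mathcal E-\Gamma\quad(j\le\sigma).
$$
Let $j\in\mathcal L_h(y)\setminus\mathcal L_h(y')$. An interval $(j,t]$ on which $S(y)$ rises by at least $h$ must meet $(\theta,\sigma]$. So $j<\sigma$ and $t>\theta$, which implies $S_j(y)-S_\theta(y)\le Z_\theta(y)-h$. For $h=h_0-z$ with $z\ge0$, it follows that $|j-\theta|\lesssim z+\mathcal E+\Gamma$. Together with (15), this gives
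$$
\mathbb E|\mathcal L_{h_0-z}(y)|\lesssim\Delta e^z. \tag{16}
$$

*Entropy.* Let $z^*$ be the least integer $z\ge0$ with $\theta\in\mathcal L_{h_0-z}(y)$. If $\sigma\ge t_{h_0-z}$, then $Z_\theta(y)\ge h_0-z-O(1)$. Hence $z^*$ is tame by Lemma 3. Define weights, depending only on $Y$, by
$$
w(j)=\sum_{z=0}^\infty e^{-2z}\,\mathbf 1\{j\in\mathcal L_{h_0-z}(y)\}.
$$
The inequalities of Gibbs and Jensen, with (16), give
$$
H(\theta|Y)\le\mathbb E\log\frac{\sum_jw(j)}{w(\theta)}\le2\,\mathbb Ez^*+\log\mathbb E\sum_jw(j)\le\log\Delta+O(1).
$$

*Advantage.* Let $\pi$ be the posterior of $\theta$ given $Y$. Since $\|\pi\|_2\ge e^{-H(\pi)/2}$, Jensen's inequality gives $\mathbb E\|\pi\|_2\ge c\Delta^{-1/2}$. Choose the values $\varphi(j)$ as independent random signs, and let $\psi=\operatorname{sign}\sum_j\varphi(j)\pi(j)$. For each choice of signs,
$$
\mathrm{Adv}\ge\mathbb E\Big|\sum_j\varphi(j)\pi(j)\Big|-\Big|\frac1N\sum_j\varphi(j)\Big| .
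$$
Averaging over the signs and applying Khintchine's inequality gives $\mathrm{Adv}\ge c\Delta^{-1/2}-N^{-1/2}$. This proves (b) and completes the proof of Theorem 1. ∎
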